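# On the Round Complexity of High-Dimensional Stochastic Bilinear Games with Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of communication $M$ machines need to solve a $d$-dimensional bilinear game from i.i.d. noisy samples of its coupling matrix. Let $\mu$ be the smallest singular value, $\sigma$ the noise level, and $\chi=\sigma/(\mu\sqrt K)$. For diffuse Gaussian noise, as $d\to\infty$ and in an explicit range of the other parameters, we determine the answer up to constants. Squared error $\varepsilon$ takes $\Theta(\chi\log(1/\varepsilon)/\log M)$ rounds if each machine stores $K$ samples. It takes $\Theta(\chi\log(1/\varepsilon)/\sqrt{\log M})$ rounds if each machine streams $K$ fresh samples per round through $o(d^2)$ bits of memory. Restarted iteration averaging attains both rates. The lower bounds make no span or oracle assumption: machines see their samples in full and exchange arbitrary messages of total length $o(d^2)$. They require $d$ to be exponential in the number of rounds.

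## 1 INTRODUCTION

Bilinear games are the basic test case for minimax optimization. Their stochastic form is

$$
\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\; x^\top \mathbb E_\xi[B_\xi]\,y+x^\top g^x+(g^y)^\top y, \tag{1}
$$

where $B=\mathbb E_\xi[B_\xi]$ is accessible only through samples. Let $\kappa$ be the condition number of $B^\top B$. Li et al. (2022) showed that stochastic extragradient (SEG) with restarted iteration averaging contracts at the optimal rate, one constant factor per $\sqrt\kappa$ steps, when the noise in $B_\xi$ is small. When the noise is large, the natural remedy is to spread the sampling over many machines. The cost that remains is the number of times they must synchronize.

Multi-round lower bounds in distributed optimization usually restrict the algorithm: iterates must lie in a linear span, or data must be accessed through a gradient oracle. A machine that holds its samples is under no such restriction. It can factor them, sketch them, or compute a posterior, and its real limitation is that it cannot send a $d\times d$ matrix. We therefore ask how many rounds are needed when bandwidth is the only constraint.

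**Main contributions.** Write $\chi=\sigma/(\mu\sqrt K)$. When $\chi\gg1$, the error in a machine's own estimate of $B$ far exceeds the smallest singular value.

1. We prove a lower bound for arbitrary protocols on any fixed communication graph, in terms of a weighted count of its chains [Theorem 3.1]. It has full strength when the total message length is at most $d^2e^{-C\chi\log(1/\varepsilon)}$, which requires exponentially large $d$.
2. We show that restarted averaging gains a factor $\log M$ from parallelism with stored samples and diffuse Gaussian noise of known law. It gains $\sqrt{\log M}$ with streamed samples and any noise of bounded variance [Theorem 3.2]. Both gains are optimal in the high-dimensional regime of Theorem 3.3.
3. We show that solving an average of $O(\kappa)$ deterministic games with $o(d^2)$ bits takes $\Omega(\sqrt\kappa/\log\kappa)$ rounds as $d\to\infty$ [Corollary 3.4]. We also obtain a bound for quadratic minimization from possibly indefinite sample Hessians [Corollary 3.5].

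To our knowledge, these are the first round lower bounds for such problems that grow polynomially with the conditioning while allowing arbitrary messages of superlinear length.

### 1.1 Related Work

**Bilinear minimax optimization.** The first-order lower bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ is due to Ibrahim et al. (2020). Our outer loop is the restarted averaging of Li et al. (2022). Du et al. (2022) used it with independent-sample extragradient steps.

**Similar local objectives.** For quadratics whose local Hessians differ by at most $\delta$, Arjevani and Shamir (2015) proved an $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ round bound under a span-type assumption. For arbitrary messages they proved a single-round bound. Beznosikov et al. (2021) proved $\Omega((\delta/\mu)\log(1/\varepsilon))$ for strongly monotone saddle-point problems, also under a structural assumption. These multi-round instances are not generated by i.i.d. sampling. In our model $\delta/\mu$ corresponds to $\chi$, and i.i.d. Gaussian data permit fewer rounds by a factor $\log M$.

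**Intermittent communication.** Woodworth et al. (2018, 2021) developed oracle lower bounds on communication graphs. For quadratics with uniformly bounded noise, local methods lose nothing by averaging rarely (Woodworth et al., 2020). Dvinskikh et al. (2026) extended this averaging principle to local SEG and gave a zero-respecting lower bound on bounded domains. Novoselov et al. (2026) gave oracle bounds under relaxed variance assumptions.

**Communication-constrained estimation.** Data-processing arguments bound the total number of bits needed for inference (Braverman et al., 2016; Dudeja and Hsu, 2024). Our problem can be solved with $O(d\log d)$ bits, so the issue is the number of rounds. Our hard instance is a noisy form of pointer chasing (Nisan and Wigderson, 1993). The proof borrows three ideas: summing information over paths (Evans and Schulman, 1999), controlling information by transport distances (Polyanskiy and Wu, 2016), and the sequential coupling of Marton (1996).

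**Organization.** §2 defines the model, §3 states the results, and §4 concludes. Proofs are in §A and §B.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\log$ is the natural logarithm. We write $I$ for mutual information, $\mathrm{KL}$ for relative entropy, $\mathcal W_2$ for the quadratic Wasserstein distance, and $\mathcal L$ for a law.

## 2 SETUP FOR MAIN RESULTS

Put $z=(x,y)$, $b=(g^x,-g^y)$ and $A=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}$, and define $A_\xi$ from $B_\xi$ in the same way. The equilibrium $z^*$ solves $Az^*+b=0$. Samples are $B_\xi=B+\Delta_\xi$, where the $\Delta_\xi$ are i.i.d. copies of a centered matrix $\Delta$.

**Assumption 2.1 (Game).** The singular values of $B$ lie in $[\mu,L]$, where $L\ge2\mu>0$. The vector $b$ is known, and $\|z^*\|\le1$.

**Assumption 2.2 (Bounded variance).** $\|\mathbb E\Delta^\top\Delta\|\le\sigma^2$ and $\|\mathbb E\Delta\Delta^\top\|\le\sigma^2$.

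**Assumption 2.3 (Diffuse Gaussian noise).** $\Delta$ is Gaussian with a known law, $\mathbb E\|\Delta\|^2\le\sigma^2$, and $\operatorname{Var}(u^\top\Delta v)\le\sigma^2/\sqrt d$ for all unit vectors $u,v$.

Assumption 2.3 implies Assumption 2.2. It holds, for example, for i.i.d. $\mathcal N(0,\sigma^2/(5d))$ entries. The gradient noise at $z^*$ is $(A_\xi-A)z^*$. Unlike in the theorems of Li et al. (2022), it is not independent of $B_\xi$.

**Protocols.** The samples are divided into disjoint *datasets*. A protocol has a fixed, finite, partially ordered set of nodes. Node $v$ reads one dataset, the history $H_v=(W_w)_{w\prec v}$, and shared randomness. It emits an arbitrary measurable function $W_v$ of these, of fixed bit length. Nodes that read the same dataset must be comparable in the order.

The output $\hat z$ is any function of all the messages and the shared randomness. Let $S$ be the total message length. The protocol *$\varepsilon$-solves* the problem if $\mathbb P(\|\hat z-z^*\|^2\le\varepsilon)\ge3/4$ for every game satisfying Assumption 2.1. Its *chain weight* is

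$$
\Lambda=\sum_{\mathcal C}14^{|\mathcal C|},
$$

where the sum runs over all totally ordered sets $\mathcal C$ of nodes, including the empty set.

Our two main models have $M\ge2$ machines, $R\ge1$ rounds, and a public board.

- **Stored samples.** Each machine holds $K$ samples throughout. In every round the machines simultaneously post messages computed from their samples and the board.
- **Streamed samples.** In every round each machine reads $K$ fresh samples, one at a time. It updates a finite memory using the current sample and the board, and posts that memory at the end of the round.

Fix $\mu,L,\sigma,K,M,\varepsilon$. Let $R_{\rm store}$ be the least $R$ such that, for all large $d$ and all noise laws in Assumption 2.3, some $R$-round stored-sample protocol $\varepsilon$-solves the problem with $S=o(d^2)$. Define $R_{\rm stream}$ likewise, with $o(d^2)$ bits of memory per machine.

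## 3 ROUND COMPLEXITY WITH AVERAGING AND RESTARTING

We begin with the general lower bound, proved in §A.

**Theorem 3.1 (Arbitrary protocols).** Let $0<\varepsilon\le1/64$, $n\ge1$, and $\delta=\min\{\sigma/(256\sqrt n),(L-\mu)/2\}$. For every $d$ and $S$ there is a noise law satisfying Assumption 2.3 with the following property. Any protocol that $\varepsilon$-solves the problem with at most $S$ bits, and with datasets of at most $n$ samples, has

$$
\log_2\Lambda\;\ge\;\min\Big\{\frac{\delta}{2\mu}\log\frac1\varepsilon,\;\frac18\log_2\frac{d^2}{S+d}\Big\}-9. \tag{2}
$$

The hard game hides a chain of random vectors, each linked to the next by a weak rank-one block of $B$. A single machine can follow the chain, but its signal shrinks by a constant factor at each link. Averaging over $M$ machines compensates for about $\log M$ links. Many machines together hold enough data to read off every link, so the proof must show that short messages cannot pool this evidence.

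The matching algorithm calls a local routine that maps a starting point $z$ to an endpoint $z^+$ and a time average $z^\circ$.

**Algorithm 1 (Parallel restarted averaging).** Set $z=0$ and $R_0=\lceil4/(\mu\tau)\rceil$, with $\tau$ given below. Repeat the following epoch $\lceil\log_2(16/\varepsilon)\rceil$ times, then output $z$.

1. For $r=1,\dots,R_0$: let $m$ machines run the local routine from $z$ on unused samples. Replace $z$ by the mean of their endpoints, and let $\bar z_r$ be the mean of their time averages.
2. Restart from $z=R_0^{-1}\sum_r\bar z_r$.

The algorithm uses $R=R_0\lceil\log_2(16/\varepsilon)\rceil$ rounds.

*Streaming routine.* Take $m=M$ and $\eta=\min\{1/L,\;\sigma^{-1}\sqrt{\log M/(20K)}\}$. Starting at $z_0=z$, run $K'=\lfloor K/2\rfloor$ SEG steps with independent samples $\xi,\xi'$:

$$
z_{t+1/2}=z_t-\eta(A_\xi z_t+b),\qquad z_{t+1}=z_t-\eta(A_{\xi'}z_{t+1/2}+b).
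$$

Return $z_{K'}$ and the average of $z_0,\dots,z_{K'-1}$. Here $\tau=\eta K'$.

*Stored-sample routine.* Use a new group of $m=\lfloor M/R\rfloor$ machines in each round. Each machine forms the mean $A+\bar E$ of its $K$ matrices $A_\xi$ and draws an independent copy $E'$ of $\bar E$. It then solves the complex linear equation

$$
\dot z(t)=-(A+\bar E+\mathrm iE')\,z(t)-b,\qquad z(0)=z,\qquad 0\le t\le\tau:=\frac{\sqrt K\log M}{20\sigma}. \tag{3}
$$

It returns the real parts of $z(\tau)$ and $\tau^{-1}\int_0^\tau z(t)\,dt$. The imaginary noise cancels the sampling bias exactly. This device comes from the measurement-error literature (Stefanski, 1989).

**Theorem 3.2 (Averaging and restarting).** Let Assumption 2.1 hold, let $0<\varepsilon\le1$, and suppose $256R^2\le\varepsilon M^{3/4}$. In exact arithmetic, Algorithm 1 achieves $\mathbb E\|\hat z-z^*\|^2\le\varepsilon/8$ in each of the following cases.

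(a) The streaming routine is used, Assumption 2.2 holds, and $K\ge\max\{2,\log M\}$. Here $R_0=O\big(1+L/(\mu K)+\chi/\sqrt{\log M}\big)$.

(b) The stored-sample routine is used, Assumption 2.3 holds, and $d\ge\log^2M$. Here $R_0=O(1+\chi/\log M)$.

Together the two theorems give our main result.

**Theorem 3.3 (Round complexity).** There is an absolute constant $M_0$ such that the following holds. Suppose $0<\varepsilon\le1/64$ and

$$
M\ge\max\{M_0,(\chi^2/\varepsilon)^2\},\qquad \log M\le\min\{\chi,K\},\qquad \sqrt{\frac{\log M}{K}}\le\frac L\sigma\le\sqrt{\frac K{\log M}}.
$$

Then, with absolute constants,

$$
R_{\rm store}=\Theta\Big(\frac{\chi\log(1/\varepsilon)}{\log M}\Big),\qquad
R_{\rm stream}=\Theta\Big(\frac{\chi\log(1/\varepsilon)}{\sqrt{\log M}}\Big).
$$

About $\chi^2/\varepsilon$ machines make the pooled sample mean accurate to $\mu\sqrt\varepsilon$, and the first condition asks for the square of this number. The second condition keeps $M$ below the exponential scale. The third then holds, in particular, when $\sigma=L$.

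The lower bound also has consequences outside the statistical model.

**Corollary 3.4 (Deterministic inputs).** Let $\kappa=L^2/\mu^2\ge4$ and $M=\lceil1024\kappa\rceil$. Suppose the machines hold matrices of norm at most $2L$ whose average has smallest singular value at least $\mu/2$, and suppose $b$ is public. Let $\bar z^*$ be the equilibrium of the averaged game. If, for all large $d$, an $R$-round protocol with $o(d^2)$ bits achieves $\|\hat z-\bar z^*\|\le\|\bar z^*\|/16$ with probability at least $4/5$ on every such input, then $R=\Omega(\sqrt\kappa/\log\kappa)$.

**Corollary 3.5 (Quadratic minimization).** Consider minimizing $\frac12x^\top\Sigma x-g^\top x$, where $g$ is known, $\mu I\preceq\Sigma\preceq LI$, and the minimizer has norm at most one. Each machine stores $K$ samples $\Sigma+\Delta+\Delta^\top$, with $\Delta$ as in Assumption 2.3. If $L\ge\max\{2\mu,\sigma/\sqrt K\}$ and $\varepsilon\le1/64$, then the analogue of $R_{\rm store}$ is $\Omega(\sqrt\chi\log(1/\varepsilon)/\log M)$.

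Up to logarithms, this is the $\sqrt\chi$ rate of preconditioning by a local Hessian (Zhang and Xiao, 2015). The sample Hessians in Corollary 3.5 may be indefinite. No such caveat arises for (1), where every sample is itself a convex-concave game.

## 4 CONCLUSIONS

In the regime of Theorem 3.3, restarted averaging is round-optimal among all protocols with subquadratic communication, and with subquadratic memory in the streaming case. Three questions remain open:

- Does the lower bound hold in dimension polynomial in $\chi$? Bound (2) never exceeds $O(\log d)$.
- Does it hold for isotropic noise? Our hard noise is supported on a block subdiagonal.
- Is the full $\log M$ gain available for non-Gaussian noise?

## A TECHNICAL ANALYSIS OF THE LOWER BOUND

We use three standard facts (Davidson and Szarek, 2001; Villani, 2009; Bakry et al., 2014).

**(F1)** A $p\times p$ standard Gaussian matrix $G$ has $\mathbb E\|G\|\le2\sqrt p$ and $\mathbb P(\|G\|>3\sqrt p)\le e^{-p/2}$. An $\ell$-Lipschitz function $f$ of a standard Gaussian vector has $\operatorname{Var}f\le\ell^2$ and $\mathbb Ee^{tf}\le e^{t\mathbb Ef+t^2\ell^2/2}$.

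**(F2) (Talagrand.)** The standard Gaussian law $\gamma$ satisfies $\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

**(F3) (Bakry–Émery; Otto–Villani.)** Let $\pi\propto e^f$ on a compact connected Riemannian manifold, with $\mathrm{Ric}-\nabla^2f\succeq\frac12$. Then

$$
\operatorname{Var}_\pi\varphi\le2\!\int\!\|\nabla\varphi\|^2d\pi,\qquad
\mathrm{KL}(\nu\|\pi)\le\!\int\!\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu,\qquad
\mathcal W_2^2(\nu,\pi)\le4\,\mathrm{KL}(\nu\|\pi).
$$

Optimal couplings are always chosen measurably in their marginals.

### A.1 The Planted Chain

Fix $u_0$ on the sphere of radius $\sqrt p$ in $\mathbb R^p$. Let $u=(u_1,\dots,u_J)$ be independent and uniform on that sphere. Given $u$, the datasets are independent copies of $Y=(Y_1,\dots,Y_J)$, where

$$
Y_j=X_j+G_j,\qquad X_j=\frac{\lambda}{\sqrt p}\,u_ju_{j-1}^\top,\qquad 0<\lambda\le\frac1{64}, \tag{4}
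$$

and the $G_j$ are independent standard Gaussian matrices. Note that $\|X_j\|_F=\lambda\sqrt p$ is constant.

**Proposition A.1.** Suppose

$$
J(S+Jp)\le16^{-J}p^2. \tag{5}
$$

Then the full transcript $W$ of any deterministic $S$-bit protocol satisfies

$$
\mathbb E\big\|\mathbb E[u_j\mid W]\big\|^2\le11\,\Lambda\,4^{-j}p\qquad(1\le j\le J).
$$

Assume (5) from now on. It gives $p\ge16^JJ^2$, and hence $2Jpe^{-p/2}\le1$. Call $Y$ *regular* if $\max_j\|Y_j\|\le4\sqrt p$. By (F1), $Y$ is irregular with probability at most $Je^{-p/2}$.

For a node $v$ that reads the dataset $Y$, define

$$
c_{v,j}=I(u;W_v\mid H_v,Y_{<j}).
$$

This is the information that its message extracts from links $j,\dots,J$. Call a set of nodes *closed* if it contains the predecessors of each of its members. The next three lemmas are proved in §A.3.

**Lemma A.2 (Accumulation).** For every closed set $D$ and every dataset $Y$,

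$$
I(u_{\ge j};W_D\mid u_{<j},Y)\le\sum_{w\in D}c_{w,j}.
$$

**Lemma A.3 (Decoupling).** Let $Y$ be a dataset and $H$ a tuple of messages, with $I(u_{\ge j};H\mid u_{<j},Y)\le y_j$ for all $j$. Given $(Y,H)$, the posterior of $u$ can be coupled with vectors $u_0'=0,u'_1,\dots,u'_J$ of norm at most $\sqrt p$ so that:

(a) For regular $Y$, we have $\mathbb E[u_j'\mid Y,H]=0$ and $\mathbb E[u_j'u_j'^\top\mid Y,H]\preceq2I$.

(b) The numbers $\mathcal E_j=\mathbb E[\|u_j-u'_j\|^2\mathbf 1\{Y\text{ regular}\}]$ satisfy $\mathcal E_0\le p$ and $\mathcal E_j\le8y_j+\mathcal E_{j-1}/32$.

**Lemma A.4 (Compression).** Apply Lemma A.3 to the dataset and history of a node $v$. Then

$$
c_{v,j}\le\frac14\sum_{i=j-1}^J\mathcal E_i+\sqrt{J(S+Jp)}.
$$

*Proof of Proposition A.1.* Define $\beta_v=14(1+\sum_{w\prec v}\beta_w)$. Then $\beta_v$ is the total weight of the chains whose top node is $v$, so $1+\sum_v\beta_v=\Lambda$.

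We show by induction along the order that $c_{v,j}\le\beta_v4^{-j}p$ for all $j$. Put $s=\sum_{w\prec v}\beta_w$. By Lemma A.2 we may take $y_j=s4^{-j}p$ in Lemma A.3. Induction on $j$ then gives

$$
\mathcal E_j\le(10s+1)4^{-j}p. \tag{6}
$$

By Lemma A.4 and (5),

$$
c_{v,j}\le\big[\tfrac43(10s+1)+1\big]4^{-j}p\le\beta_v4^{-j}p .
$$

Now apply Lemmas A.2 and A.3 to the set of all nodes and any dataset $Y$. Bound (6) holds with $s=\Lambda-1$. Jensen's inequality and Lemma A.3(a) give

$$
\mathbb E\|\mathbb E[u_j\mid W]\|^2\le\mathbb E\|\mathbb E[u_j\mid Y,W]\|^2\le\mathcal E_j+pJe^{-p/2}\le11\Lambda4^{-j}p. \qquad\blacksquare
$$

### A.2 Analysis of Theorem 3.1

Let $J$ be the largest even integer not exceeding the minimum in (2). If $J<2$, the claim is trivial. Otherwise set $p=\lfloor d/(J+1)\rfloor$. Since $256^J\le d^2/(S+d)\le d$, we have $p\ge d/(2J+2)$. Together with $Jp\le d$ and $4J(J+1)^2\le16^J$, this gives (5).

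*The game.* Split $\mathbb R^d$ into blocks $0,\dots,J$ of dimension $p$, and a remainder. Let $\hat u_j$ be the unit vector $u_j/\sqrt p$ placed in block $j$. Define

$$
N=\sum_{j=1}^J\hat u_j\hat u_{j-1}^\top,\qquad B=(\mu+\delta)I-\delta N,\qquad g^y=0,\qquad g^x\propto-\hat u_0 .
$$

Since $\|N\|=1$, the singular values of $B$ lie in $[\mu,\mu+2\delta]\subseteq[\mu,L]$. The equilibrium has $x^*=0$ and

$$
y^*\propto\sum_{j=0}^J\rho^j\hat u_j,\qquad \rho=\frac{\delta}{\mu+\delta}\ge e^{-\mu/\delta}.
$$

Scale $g^x$ so that $\|y^*\|=1$. The scale does not depend on $u$.

*The noise.* Let $\Delta$ have independent $\mathcal N(0,\sigma^2/(16p))$ entries in the blocks $(j,j-1)$, and zeros elsewhere. Its norm is the largest norm of a block. By (F1),

$$
\mathbb E\max_j\|G_j\|^2\le(2\sqrt p+\sqrt{2\log J})^2+1\le16p,
$$

so $\mathbb E\|\Delta\|^2\le\sigma^2$. Each bilinear form in unit vectors has variance at most $\sigma^2/(16p)\le\sigma^2/\sqrt d$. Thus Assumption 2.3 holds.

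*Reduction to (4).* Pad every dataset to $n$ samples. Multiplying block $(j,j-1)$ of its sample mean by $-4\sqrt{np}/\sigma$ gives (4), with $\lambda=4\delta\sqrt n/\sigma\le1/64$. The other blocks are known. The deviations from the sample mean are independent of the mean and of $u$, so they can be included in the shared randomness. Fix that randomness at a value for which the success probability, averaged over $u$, is at least $3/4$. Proposition A.1 now applies.

*Conclusion.* Let $t$ be the part of $y^*$ in blocks $J/2,\dots,J$. Its norm is deterministic, and

$$
\|t\|^2\ge\rho^J/2\ge\sqrt\varepsilon/2\ge4\varepsilon .
$$

Let $\theta$ be the corresponding part of the output, normalized to unit length (choose any unit vector if it vanishes). On success, the angle between $\theta$ and $t$ is at most $\pi/6$. Hence

$$
\mathbb E\langle\theta,t\rangle\ge\Big(\frac{3\sqrt3}8-\frac14\Big)\|t\|\ge\frac{\|t\|}3 .
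$$

Since $\theta$ is a function of $W$,

$$
\|t\|^2/9\le\mathbb E\|\mathbb E[t\mid W]\|^2\le11\Lambda2^{-J}\|t\|^2 .
$$

Therefore $\log_2\Lambda\ge J-7$, which proves (2). $\blacksquare$

### A.3 Auxiliary Proofs

For a closed set $D$, the event $\{W_D=h\}$ is an intersection of conditions that each involve a single dataset. It is therefore a product set. This *rectangle property* has two consequences:

- Given $(u,W_D)$, the datasets are independent.
- Given $W_D=h$ and one dataset $Y$, the posterior of $u$ has density proportional to $\phi_h(u)\exp(\sum_i\langle X_i,Y_i\rangle)$ with respect to the prior, where $\phi_h$ does not depend on $Y$.

#### A.3.1 Proof of Lemma A.2

Let $T$ consist of $u_{<j}$, the dataset $Y$, and the first $j-1$ links of every other dataset. These extra links depend only on $u_{<j}$ and on independent noise. Therefore

$$
I(u_{\ge j};W_D\mid u_{<j},Y)\le I(u_{\ge j};W_D\mid T)=\sum_{w\in D}I(u_{\ge j};W_w\mid T,W_{D_w}),
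$$

where $D_w$ is the set of nodes that precede $w$ in a fixed linear extension of the order on $D$.

If $w$ reads $Y$, its term vanishes. Otherwise let $\tilde Y$ be its dataset, and let $Y^-$ denote all the other datasets. Every node of $D_w$ that reads $\tilde Y$ is a predecessor of $w$. So $W_{D_w}$ is a function of $(H_w,Y^-)$.

The tuple $(T,W_{D_w})$ thus contains $(H_w,\tilde Y_{<j})$ and is determined by $(u,Y^-,H_w,\tilde Y_{<j})$. By the chain rule, the term of $w$ is at most

$$
I(u,Y^-;W_w\mid H_w,\tilde Y_{<j})=c_{w,j}+I(Y^-;W_w\mid u,H_w,\tilde Y_{<j}).
$$

The last term is zero by the rectangle property. $\blacksquare$

#### A.3.2 Proof of Lemma A.3

For $\|w\|\le\sqrt p$, let $\pi_j^w$ be the law of $(u_j,\dots,u_J)$ on the product of spheres with density proportional to $e^f$, where

$$
f=\frac\lambda{\sqrt p}\sum_{i\ge j}u_i^\top Y_iu_{i-1},\qquad u_{j-1}=w.
$$

Then $\mathcal L(u_{\ge j}\mid u_{<j},Y)=\pi_j^{u_{j-1}}$.

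Suppose $Y$ is regular. A geodesic with velocity $(v_i)_{i\ge j}$ has acceleration $-\|v_i\|^2u_i/p$ in coordinate $i$. With $v_{j-1}=0$, the second derivative of $f$ along it has absolute value at most

$$
4\lambda\sum_{i\ge j}\big(2\|v_i\|\|v_{i-1}\|+\|v_i\|^2+\|v_{i-1}\|^2\big)\le\frac14\sum_i\|v_i\|^2 .
$$

The Ricci curvature is $(p-2)/p\ge3/4$, so (F3) applies to every $\pi_j^w$. Its transport inequality also holds for the Euclidean distance, which is at most the geodesic distance.

The gradient of $\log(d\pi_j^w/d\pi_j^{w'})$ has norm at most $4\lambda\|w-w'\|$. The last two inequalities of (F3) then give

$$
\mathcal W_2(\pi_j^w,\pi_j^{w'})\le\|w-w'\|/8. \tag{7}
$$

We construct the coupling one coordinate at a time. Given $(Y,H,u_{<j},u'_{<j})$, couple $\mathcal L(u_j\mid u_{<j},Y,H)$ optimally with the first marginal of $\pi_j^{u'_{j-1}}$. Given $(Y,H)$, the resulting $u$ has its posterior law and $u'$ has law $\pi_1^0$.

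The law $\pi_1^0$ is invariant under a global sign change, so it has mean zero. The variance inequality of (F3), applied to linear functions, completes (a).

For regular $Y$, the triangle inequality, (F3) and (7) bound the conditional mean of $\|u_j-u_j'\|^2$ by

$$
8\,\mathrm{KL}\big(\mathcal L(u_{\ge j}\mid u_{<j},Y,H)\,\big\|\,\pi_j^{u_{j-1}}\big)+\tfrac1{32}\|u_{j-1}-u'_{j-1}\|^2 .
$$

The divergence has expectation $I(u_{\ge j};H\mid u_{<j},Y)\le y_j$. This proves (b). $\blacksquare$

#### A.3.3 Proof of Lemma A.4

Write $H=H_v$, $W=W_v$ and $C=(H,Y_{<j})$. Put $S'=S+Jp$.

*Step 1: the message can be erased by a small change in the data.* Let $\gamma$ be the standard Gaussian law on links $j,\dots,J$. Convexity and the chain rule give

$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_{\ge j}\mid C,W)\,\|\,\gamma\big)\le I(Y_{\ge j};H,W\mid u,Y_{<j})+\tfrac12J\lambda^2p\le S'.
$$

By convexity, the same bound holds without conditioning on $W$.

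Given $(C,W)$, couple $Y_{\ge j}$ optimally with a variable $Y'_{\ge j}$ of law $\mathcal L(Y_{\ge j}\mid C)$, and set $Y'_{<j}=Y_{<j}$. Then $(Y',H)$ has the same law as $(Y,H)$. By (F2) and the triangle inequality through $\gamma$, the differences $\Gamma_i=Y_i-Y_i'$ satisfy

$$
\mathbb E\sum_i\|\Gamma_i\|_F^2\le8S'. \tag{8}
$$

*Step 2: comparing posteriors.* By the rectangle property, for fixed $C$ the posteriors $\nu_Y=\mathcal L(u\mid Y,H)$ form an exponential family. Its parameter is $Y_{\ge j}$ and its sufficient statistic is $X_{\ge j}$. Write $m_i(Y)=\int X_i\,d\nu_Y$. Then

$$
\mathrm{KL}(\nu_Y\|\nu_{Y'})+\mathrm{KL}(\nu_{Y'}\|\nu_Y)=\sum_{i\ge j}\langle m_i(Y)-m_i(Y'),\Gamma_i\rangle .
$$

Moreover, $\mathcal L(u\mid C,W)=\mathbb E[\nu_Y\mid C,W]$ and $\mathcal L(u\mid C)=\mathbb E[\nu_{Y'}\mid C,W]$. Joint convexity of relative entropy yields

$$
c_{v,j}\le\mathbb E\sum_{i\ge j}\langle m_i(Y),\Gamma_i\rangle+\mathbb E\sum_{i\ge j}\langle m_i(Y'),-\Gamma_i\rangle. \tag{9}
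$$

*Step 3: bounding the first sum.* Given $(Y,H)$, draw $(u,u')$ from Lemma A.3, conditionally independently of $Y'$. Put $e_i=u_i-u_i'$. Then

$$
u_i^\top\Gamma_iu_{i-1}=u_i'^\top\Gamma_iu_{i-1}+e_i^\top\Gamma_iu'_{i-1}+e_i^\top\Gamma_ie_{i-1}.
$$

Condition on $(Y,H,Y')$, and first suppose that both $Y$ and $Y'$ are regular. By Lemma A.3(a), the norms $\|\Gamma_i^\top u_i'\|$ and $\|\Gamma_iu'_{i-1}\|$ have conditional mean at most $\sqrt2\|\Gamma_i\|_F$. Also $\|u_{i-1}\|=\sqrt p$, $\|e_i\|\le2\sqrt p$ and $\|\Gamma_i\|\le8\sqrt p$. Hence

$$
\langle m_i(Y),\Gamma_i\rangle\le5\lambda\|\Gamma_i\|_F+4\lambda\,\mathbb E\big[\|e_i\|^2+\|e_{i-1}\|^2\mid Y,H\big].
$$

The complementary event has probability at most $2Je^{-p/2}\le1/p$. On it we use $\|m_i(Y)\|_F\le\lambda\sqrt p$. By Cauchy–Schwarz and (8), it contributes at most $\lambda\sqrt{8JS'}$ to the sum.

Also by (8), $\mathbb E\sum_i\|\Gamma_i\|_F\le\sqrt{8JS'}$. The first sum in (9) is therefore at most

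$$
8\lambda\sum_{i\ge j-1}\mathcal E_i+6\lambda\sqrt{8JS'} .
$$

The second sum obeys the same bound, because $(Y',H)$ has the law of $(Y,H)$. Since $\lambda\le1/64$, the lemma follows. $\blacksquare$

## B TECHNICAL ANALYSIS OF THE REMAINING RESULTS IN §3

### B.1 Analysis of Theorem 3.2

Write $e=z-z^*$. We show that each routine has the following two properties.

**(R1)** There are fixed matrices $P,Q,U$ with $\mathbb Ez^+-z^*=Pe$ and $\mathbb Ez^\circ-z^*=Qe$. They satisfy $\|P\|\le1$, $\|Q\|\le1$, $Q=U(I-P)$ and $\|U\|\le1/(\mu\tau)$.

**(R2)** Both $\mathbb E\|z^+-\mathbb Ez^+\|^2$ and $\mathbb E\|z^\circ-\mathbb Ez^\circ\|^2$ are at most $2M^{1/4}(\|e\|^2+1)$.

*Streaming routine.* Let $P_1=I-\eta A+\eta^2A^2$ and $e_t=z_t-z^*$. Then

$$
e_{t+1}=P_1e_t+\eta^2A(A_\xi-A)z_t-\eta(A_{\xi'}-A)z_{t+1/2}. \tag{10}
$$

The squared singular values of $P_1$ are $1-\eta^2s^2+\eta^4s^4\le1$, where $s$ ranges over the singular values of $B$. Also, $I-P_1=\eta A(I-\eta A)$ has an inverse of norm at most $1/(\eta\mu)$. So (R1) holds with

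$$
P=P_1^{K'},\qquad Q=\frac1{K'}\sum_{t<K'}P_1^t,\qquad U=\frac{(I-P_1)^{-1}}{K'} .
$$

Put $\alpha_t=\|e_t\|^2+1$, and note that $\eta L\le1$ and $\eta\sigma\le1$. We have $\|z_t\|^2\le2\alpha_t$ and $\mathbb E[\|z_{t+1/2}\|^2\mid z_t]\le8\alpha_t$. The two noise terms in (10) are centered and uncorrelated, so their total conditional variance is at most $10\eta^2\sigma^2\alpha_t$.

It follows that $\mathbb E\alpha_t\le(1+10\eta^2\sigma^2)^t\alpha_0$. Summing the variances gives, for $t\le K'$,

$$
\mathbb E\|z_t-\mathbb Ez_t\|^2\le e^{5\eta^2\sigma^2K}\alpha_0\le M^{1/4}\alpha_0 .
$$

Jensen's inequality extends this bound to the time average, which proves (R2).

*Stored-sample routine.* Put $E=\bar E+\mathrm iE'$ and $\zeta=\|\bar E\|+\|E'\|$. The error in (3) satisfies $\dot e=-(A+E)e-Ez^*$. Since $A+\bar E$ is real and skew-symmetric, $\frac d{dt}\|e\|\le\zeta(\|e\|+1)$. Hence

$$
\|e(t)\|^2\le2e^{2\tau\zeta}(\|e(0)\|^2+1)\qquad(0\le t\le\tau).
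$$

By (F1), Assumption 2.3 and $d\ge\log^2M$,

$$
\mathbb Ee^{2\tau\|\bar E\|}\le\exp\Big(\frac{2\tau\sigma}{\sqrt K}+\frac{2\tau^2\sigma^2}{K\sqrt d}\Big)\le M^{0.105}.
$$

Independence gives $\mathbb Ee^{2\tau\zeta}\le M^{0.21}$. This proves (R2) and integrability.

For every complex $\omega$ with $|\omega|=1$, the matrix $\omega E$ has the same law as $E$. The solution of (3) with $E$ replaced by $\omega E$ is an entire function of $\omega$. By the mean-value property on the unit circle, $\mathbb Ez(t)$ is the solution with $E=0$. So (R1) holds with

$$
P=e^{-\tau A},\qquad Q=\frac1\tau\int_0^\tau e^{-tA}dt,\qquad U=(\tau A)^{-1}.
$$

*One epoch.* Let $v=2M^{1/4}/m$. Since $m\ge M/(2R)$ and $256R^2\le\varepsilon M^{3/4}$, we have $R_0v\le\varepsilon/64$. Now let $e_r$ denote the error after round $r$ of the epoch. Then

$$
e_r=Pe_{r-1}+n_r,\qquad \bar z_r-z^*=Qe_{r-1}+n_r^\circ .
$$

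Given the past, both noise terms are centered and have second moment at most $v(\|e_{r-1}\|^2+1)$.

Put $a=\mathbb E\|e_0\|^2+1$. Then $\mathbb E\|e_r\|^2+1\le(1+v)^ra\le2a$, and consequently $\mathbb E\|e_r-P^re_0\|^2\le2rva$. Each vector $\bar z_r-z^*-QP^{r-1}e_0$ is therefore centered given $e_0$, with second moment at most $2R_0va$.

By (R1), the average of the matrices $QP^{r-1}$ is $U(I-P^{R_0})/R_0$. Its norm is at most $2/(\mu\tau R_0)\le1/2$. The restart point thus has mean squared error at most

$$
\tfrac14\mathbb E\|e_0\|^2+2R_0va\le\tfrac12\mathbb E\|e_0\|^2+\varepsilon/32 .
$$

After $\lceil\log_2(16/\varepsilon)\rceil$ epochs, the mean squared error is at most $\varepsilon/8$. The bounds on $R_0$ follow from the values of $\tau$. $\blacksquare$

### B.2 Analysis of Theorem 3.3

*Lower bounds.* In the stored-sample model, use one node for each machine and round, ordered by round. Then $\Lambda=(1+14M)^R$. The hypotheses give $\delta=\sigma/(256\sqrt K)$ in Theorem 3.1 with $n=K$. As $d\to\infty$ with $S=o(d^2)$, bound (2) becomes

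$$
R\log_2(15M)\ge\frac{\chi}{512}\log\frac1\varepsilon-9. \tag{11}
$$

Since $R\ge1$, the additive constant can be absorbed into the left side.

In the streaming model, split each machine's samples in each round into $\ell=\lceil\log M\rceil$ consecutive datasets, each of size at most $n=\lceil K/\ell\rceil\le2K/\log M$. Give each dataset one node, whose message is the memory after that dataset is read. Its predecessors are all nodes of earlier rounds and the same machine's earlier nodes in the current round.

The total message length is still $o(d^2)$, and $\Lambda\le(M15^\ell)^R$. The hypotheses give $\delta=\Omega(\sigma\sqrt{\log M/K})$. So (2) yields

$$
R\log M=\Omega\big(\chi\sqrt{\log M}\,\log(1/\varepsilon)\big).
$$

*Upper bounds.* Under the hypotheses, the terms involving $\chi$ dominate both bounds on $R_0$ in Theorem 3.2. This gives the stated values of $R$. Since $\log(1/\varepsilon)\le\log M$, in both cases

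$$
R^2/\varepsilon=O(\chi^2\log M/\varepsilon)=O(\sqrt M\log M).
$$

Thus $256R^2\le\varepsilon M^{3/4}$ once $M\ge M_0$. By Markov's inequality, the squared error exceeds $2\varepsilon/3$ with probability at most $3/16$.

It remains to use finitely many bits. The number of sampled and synthetic matrices does not depend on $d$. By Assumption 2.3, with probability at least $15/16$ all their norms are bounded by a constant independent of $d$.

On this event, every stored or posted vector arises from a bounded number of affine maps with bounded norms and offsets. Round each coordinate of each such vector to a multiple of $1/d$ in $[-d,d]$. This changes the output by $O(d^{-1/2})$ and uses $O(d\log d)$ bits, with constants that depend on the fixed parameters. For large $d$, the rounded protocol $\varepsilon$-solves the problem. $\blacksquare$

### B.3 Analysis of Corollaries 3.4 and 3.5

*Corollary 3.4.* Use the instance of §A.2 with $K=n=1$, $\sigma=L$ and $\varepsilon=1/64$, and give each machine its sample as input. By (F1), with probability tending to one as $d\to\infty$, every sample has norm at most $2L$ and their average is within $L/\sqrt M\le\mu/32$ of $B$.

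On this event the input is admissible and $\|\bar z^*-z^*\|\le1/31$. A successful output is then within $3/31<1/8$ of $z^*$. For large $d$, the protocol therefore succeeds on the hard instances with probability at least $3/4$. Bound (11) applies with $\chi=\sqrt\kappa$, and $\log M=O(\log\kappa)$. $\blacksquare$

*Corollary 3.5.* Let $\delta=\sigma/(256\sqrt K)$, and let $\rho\in(0,1)$ solve $\delta(\rho+1/\rho)=\mu+2\delta$. Since $2\cosh s\ge2+s^2$, we have $\log(1/\rho)\le\sqrt{\mu/\delta}$.

Take $N$ and $\Delta$ as in §A.2, and set $\Sigma=(\mu+2\delta)I-\delta(N+N^\top)$, except that diagonal block $J$ is $(\delta/\rho)I$. Because $\mu+\delta\le\delta/\rho\le\mu+2\delta$, block diagonal dominance gives

$$
\mu I\preceq\Sigma\preceq(\mu+4\delta)I\preceq LI .
$$

For $g\propto\hat u_0$, the minimizer is proportional to $\sum_j\rho^j\hat u_j$. The datasets reduce to (4) as before. The argument of §A.2 now applies with $\sqrt{\delta/\mu}$ in place of $\delta/\mu$ in the choice of $J$. It gives

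$$
R\log_2(15M)\ge\frac{\sqrt\chi}{32}\log\frac1\varepsilon-9,
$$

and the claim follows because $R\ge1$. $\blacksquare$
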